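\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Near-Maximal Query Advantage in Quantum Classification without Data Re-uploading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The advantage of a quantum classifier depends on how the data enter its circuit. With a few uploads interleaved with other gates, a quantum circuit can solve tasks for which a classical algorithm must read $N^{1-\epsilon}$ of the $N$ features. With a few uploads in a single encoding layer, the known separations stop at about $\sqrt N$. We prove that a single layer can go further if its address registers are entangled. For every $\epsilon>0$, we construct a binary task that is solved by polylogarithmically many parallel uploads and requires $N^{1-\epsilon}$ classical reads. Its features are $p$-th roots of unity, with $p$ polynomial in $N$. For features in $\{\pm1\}$, we construct a task that is solved by a constant number of parallel uploads and requires $N^{1/2+c}$ reads, for a small constant $c>0$. Thus $t$ nonadaptive quantum queries cannot in general be simulated by $C(t)\sqrt N$ classical queries, whatever the function $C$. In contrast, any bounded observable on $t$ amplitude-encoded copies of unit-modulus features can be estimated to constant error from $O(t\sqrt N)$ reads. On the first task, amplitude encoding therefore has a loss barrier for any $o(N^{1/2-\epsilon})$ copies. These results count accesses to the features. The final measurements of our classifiers are not known to be efficient.
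\end{abstract}

\maketitle

\section{Introduction}

Quantum machine learning (QML) aims to process data in ways that classical methods cannot match~\cite{biamonte}. Classification is its most studied task, but for classical data the size and the origin of a possible advantage are still debated~\cite{schuldkilloran}. One resource for which the comparison can be made unconditionally is the number of times that a classifier accesses the features of a sample.

These accesses take place in the encoding step, for which there are two paradigms~\cite{jerbi,wang}. In variational-encoding, one layer loads the data and the trainable circuit acts afterwards. In data re-uploading, encoding gates alternate with trainable ones~\cite{perez}. Parallel and sequential repetitions of an encoding gate generate the same frequencies~\cite{ssm}, so this criterion does not separate the two. It is also known that a poor encoding can defeat any training algorithm. Li \emph{et al.}~\cite{li} found that the average states of deep angle encodings concentrate. Wang, Wang, Qi and Wu~\cite{wang} showed that amplitude encoding can send well-separated classes to nearly equal average states, which keeps the loss near the value for random guessing. They named this a loss barrier and called for better encodings. This raises the question of whether such limitations belong to amplitude encoding or to the whole variational-encoding paradigm.

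Query complexity makes the question precise. Re-uploading corresponds to adaptive quantum queries, and one encoding layer corresponds to nonadaptive queries. The adaptive case is well understood. On $N$ Boolean features, $t$ quantum queries can be simulated by $O(tN^{1-1/2t})$ classical ones~\cite{aa,bggs}. Following work of Tal~\cite{tal}, it was proved by Bansal and Sinha~\cite{bs} and by Sherstov, Storozhenko and Wu~\cite{ssw} that $O_\epsilon(1)$ quantum queries can require $N^{1-\epsilon}$ classical ones. In these constructions the number of rounds grows like $1/\epsilon$.

Much less is known about one round. For decision problems with at most polylogarithmically many quantum queries, the largest separations that we are aware of are those of Simon~\cite{simon} and of Forrelation~\cite{aa}, where the classical cost is about $\sqrt N$. Several results limit nonadaptive algorithms. They save only a constant factor on total Boolean functions~\cite{montanaro}. They can be simulated with few queries on most inputs~\cite{bdst}, and on all inputs if they accept on few measurement outcomes~\cite{esp}. Their Fourier growth obeys a bound with the same dependence on $N$ as the bound for classical decision trees of depth about $\sqrt N$~\cite{gstw}. It is therefore natural to suspect that $\sqrt N$ is the limit of a single layer.

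In this work, we show that it is not. First, for features that are roots of unity of polynomial order, polylogarithmically many parallel uploads can require $N^{1-\epsilon}$ classical reads. Second, for Boolean features, a constant number of parallel uploads can require $N^{1/2+c}$ reads. Finally, for unit-modulus features, amplitude encoding does obey the square-root limit, even when many copies are measured jointly. It follows that amplitude encoding has a loss barrier on both tasks. Our encodings use the same data-dependent gates as amplitude encoding, and differ from it only in the fixed state on which these gates act.

Sec.~\ref{II} describes the encodings and the classification framework. Sec.~\ref{III} contains the results, and Sec.~\ref{IV} concludes. The proofs are in the appendices.

\section{Preliminary and Framework}\label{II}

\subsection{Amplitude encoding and parallel encoding}

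Throughout, a feature vector $\bx\in\mathbb C^N$ has entries of modulus one. An \emph{upload} is the unitary
\begin{equation*}
D(\bx)=\sum_{i=1}^N x_i\ket i\bra i
\end{equation*}
on an $N$-dimensional address register. If $x_i=\omega^{e_i}$ with $\omega=e^{2\pi\mathrm i/p}$, an upload costs one call to the standard oracle $\ket{i,b}\mapsto\ket{i,b+e_i \bmod p}$. For $p=2$ this is the usual Boolean query.

A \emph{parallel encoding with $t$ uploads} is a map
\begin{equation}\label{eq:parallel}
\ket{\psi(\bx)}=\big(I\otimes D(\bx)^{\otimes t}\big)\ket{\xi},\qquad \rho(\bx)=\ket{\psi(\bx)}\bra{\psi(\bx)},
\end{equation}
where the \emph{address state} $\ket\xi$ is a fixed state of a workspace and $t$ address registers. Amplitude encoding is the case of a uniform superposition,
\begin{equation*}
\ket{\phi(\bx)}=D(\bx)\ket{+}=\frac1{\sqrt N}\sum_{i=1}^Nx_i\ket i .
\end{equation*}
Taking $t$ copies of it corresponds to $\ket\xi=\ket+^{\otimes t}$.

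\subsection{Quantum classifier}

We consider two classes, labeled $1$ and $2$. A quantum classifier applies a unitary $U$ that does not depend on $\bx$, and has the outputs
\begin{equation*}
h_j(\bx)=\Tr\big[H_jU\rho(\bx)U^\dagger\big],\qquad j=1,2,
\end{equation*}
where $H_j$ is Hermitian and $\|H_j\|_\infty\le1$. We place no restriction on the size of $U$. The classifiers that we construct measure a single projector $\Pi$ once, and predict class $1$ if it accepts. They correspond to $U^\dagger H_1U=-U^\dagger H_2U=2\Pi-I$. Such a classifier is a nonadaptive quantum algorithm with $t$ queries.

\subsection{Learning framework}

A task is a pair of feature distributions $\mathcal D_1,\mathcal D_2$ with equal prior probabilities. The accuracy of a classifier is the probability that it predicts the label of a new sample correctly. As in Ref.~\cite{wang}, we use the cross-entropy loss, here at the population level:
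\begin{equation*}
\mathcal L=-\frac12\sum_{j=1}^2\ \underset{\bx\sim\mathcal D_j}{\E}\ln\frac{e^{h_j(\bx)}}{e^{h_1(\bx)}+e^{h_2(\bx)}} .
\end{equation*}
The expected encoded states are $\bar\rho_j=\E_{\bx\sim\mathcal D_j}[\rho(\bx)]$. Their trace distance is $T(\bar\rho_1,\bar\rho_2)=\frac12\|\bar\rho_1-\bar\rho_2\|_1$.

A \emph{classical classifier with $k$ reads} is a randomized decision tree of depth at most $k$. It knows the task, chooses its reads adaptively, sees each feature that it reads exactly, and has unlimited computing time. All $o(1)$ terms refer to $N\to\infty$, with $\epsilon$ fixed.

\section{Main Results}\label{III}

Subsec.~\ref{sub:max} gives the near-maximal separation, and Subsec.~\ref{sub:const} treats Boolean features with a constant number of uploads. Subsec.~\ref{sub:amp} shows that amplitude encoding can achieve neither.

\subsection{Near-maximal advantage of a single encoding layer}\label{sub:max}

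Parallel uploads can detect a hidden symmetry of a function, while a classical algorithm has to find a collision. If the function is stored as a list of $N$ values, the birthday paradox yields a collision after about $\sqrt N$ reads. We avoid this by storing a function with a much larger domain, in such a way that each value is a product of a few features.

\begin{theorem}\label{thm:max}
Fix $\epsilon\in(0,1)$. For infinitely many $N$, there are a prime $p\le2N^3$ and a task whose $N$ features are $p$-th roots of unity, with the following properties.
\begin{enumerate}
\item[(i)] A parallel encoding with $(\log N)^{O(1/\epsilon)}$ uploads and qubits, followed by one measurement, has accuracy $1-o(1)$.
\item[(ii)] Every classical classifier with at most $N^{1-\epsilon}$ reads has accuracy at most $\frac12+o(1)$.
\end{enumerate}
\end{theorem}

Since $N$ reads reveal the whole sample, no exponent above $1$ is possible in (ii). In this sense, one encoding layer comes arbitrarily close to the largest classical cost that any quantum model can force.

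Theorem~\ref{thm:max} is proved in Appendix~\ref{app:max}. A sample describes two homogeneous polynomials of degree $n-1$ in two variables over $\F_p$. In class $1$ they differ by a hidden linear change of variables. We store them in a randomized form of the data structure of Kedlaya and Umans~\cite{ku}, which is only slightly larger than $n$. The features are chosen so that Chinese remaindering becomes a product of phases, up to a negligible carry. No second round is then needed to erase intermediate values. The quantum classifier tests all changes of variables on logarithmically many copies, following Refs.~\cite{ehk,hlm}. On the classical side, $k$ reads leave each polynomial almost uniform along a subspace of codimension $O(k\log\log N)$. A Wronskian argument shows that a random change of variables makes two such subspaces span the whole space, and this hides the symmetry.

We point out two differences from Refs.~\cite{bs,ssw}. Their algorithms use about $1/\epsilon$ rounds and ours uses one, at the price of more queries and a larger alphabet. Also, their lower bounds rest on Fourier growth, which our proof does not use. If the features in Theorem~\ref{thm:max} are written in binary, an upload can be implemented by reading the bits, applying a phase, and erasing the bits. Hence, for the standard Boolean oracle, two rounds of polylogarithmically many queries give an $N^{1-\epsilon}$ separation for every $\epsilon>0$.

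\subsection{Advantage with a constant number of uploads}\label{sub:const}

One might attribute Theorem~\ref{thm:max} to the large alphabet or to the growing number of uploads. The next result shows that the square-root limit fails without either of them.

\begin{theorem}\label{thm:const}
There are absolute constants $t$ and $c>0$ such that, for infinitely many $N$, there is a task on $\{\pm1\}^N$ with the following properties.
\begin{enumerate}
\item[(i)] A parallel encoding with $t$ uploads and $O(\log N)$ qubits, followed by one measurement, has accuracy $1-o(1)$.
\item[(ii)] Every classical classifier with at most $N^{1/2+c}$ reads has accuracy at most $\frac12+o(1)$.
\end{enumerate}
One can take $t=180000$ and $c=10^{-4}$.
\end{theorem}

The proof is in Appendix~\ref{app:const}, and we have not optimized the constants. The features are signs on the edges of several copies of the incidence graph of a projective plane. In class $1$, all copies carry the same sign pattern, moved by hidden projective maps and multiplied by independent random signs at the vertices. These vertex signs cancel around cycles, so six parallel uploads can read a hexagon coherently. Using many copies keeps the number of uploads constant, as in the generalized hidden shift problem~\cite{cvd}. A classical algorithm learns nothing from a collision between two edges, because it needs a collision along a whole cycle. Over prime fields, the incidence theorem of Stevens and de Zeeuw~\cite{sdz} implies that this takes polynomially more reads than the birthday bound.

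Both theorems also hold in the worst-case form customary in query complexity. Let $f(\bx)$ be the label that the quantum classifier outputs with probability at least $2/3$, and leave $f(\bx)$ undefined if there is no such label. By Markov's inequality, $f$ is defined and equals the true label with probability $1-o(1)$. A bounded-error algorithm for $f$ would thus have accuracy at least $2/3-o(1)$. This proves the following statement.

\begin{corollary}\label{cor:query}
For infinitely many $N$, there is a partial function on $\{\pm1\}^N$ with nonadaptive quantum query complexity $O(1)$ and randomized query complexity at least $N^{1/2+c}$. For every $\epsilon>0$ and infinitely many $N$, there is a partial function on $\Z_p^N$, with $p\le 2N^3$, for which these complexities are at most $(\log N)^{O(1/\epsilon)}$ and at least $N^{1-\epsilon}$, respectively. Both functions are two-valued.
\end{corollary}

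\subsection{Loss barrier of amplitude encoding}\label{sub:amp}

We now show that the square-root limit does hold for amplitude encoding.

\begin{proposition}\label{pro:amp}
Let $H$ be any observable on $t$ address registers with $\|H\|_\infty\le1$, and let $k\ge2t\sqrt N$. For every $\bx$ with unit-modulus entries, $2k$ uniformly random reads give an unbiased estimate of $\bra{\phi(\bx)}^{\otimes t}H\ket{\phi(\bx)}^{\otimes t}$ with variance at most
\begin{equation*}
\sigma^2=\frac{2t}{k}+\frac{2t^2N}{k^2}.
\end{equation*}
\end{proposition}

For $t=1$, estimators of this kind appear in Refs.~\cite{gs,bggs}. We extend them to joint measurements by using Hoeffding's $U$-statistics~\cite{hoeffding}. The exponent of $N$ stays at $1/2$ for every $t$, whereas the general simulation in Ref.~\cite{bggs} has the exponent $1-1/2t$. Classical hardness beyond $t\sqrt N$ therefore forces the expected encoded states together.

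\begin{corollary}\label{cor:barrier}
Consider $t$ copies of amplitude encoding, with $t=o(N^{1/2-\epsilon})$ on the task of Theorem~\ref{thm:max}, or with $t=o(N^{c})$ on the task of Theorem~\ref{thm:const}. Then $T(\bar\rho_1,\bar\rho_2)=o(1)$, and every circuit and pair of observables has
\begin{equation*}
\mathcal L\ge\ln2-o(1).
\end{equation*}
On the same tasks, the parallel encodings of these theorems have $T(\bar\rho_1,\bar\rho_2)=1-o(1)$ and attain $\mathcal L=\ln(1+e^{-2})+o(1)$.
\end{corollary}

The value $\ln(1+e^{-2})$ is the smallest loss possible with outputs in $[-1,1]$. In the examples of Ref.~\cite{wang}, amplitude encoding loses the norm or the overall sign of the feature vector. Here all samples have the same norm, and the barrier persists for polynomially many copies. It disappears when the address state is changed. Proposition~\ref{pro:amp} and Corollary~\ref{cor:barrier} are proved in Appendix~\ref{app:amp}.

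\section{Conclusion}\label{IV}

We have shown that the square-root limit on query advantage holds for amplitude encoding of unit-modulus features, but not for the variational-encoding paradigm as a whole. With entangled addresses, one layer of polylogarithmically many uploads can require $N^{1-\epsilon}$ classical reads over an alphabet of polynomial size. A constant number of uploads exceeds the square root for Boolean features.

Our tasks are algebraic constructions, and we make no claim about natural datasets or trainability. We do not know efficient circuits for the final measurements. It also remains open whether one round of polylogarithmically many standard Boolean queries can require $N^{1-\epsilon}$ classical reads.

\appendix

\section{Two common tools}\label{app:tools}

Both classifiers use the following test, which is a form of the quantum OR test of Harrow, Lin and Montanaro~\cite{hlm}.

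\begin{lemma}\label{lem:or}
Let $A=\sum_sQ_s$ be a finite sum of projectors, and let $\Pi$ project onto the eigenspaces of $A$ with eigenvalue at least $\eta>0$. Every unit vector satisfies $\bra\psi\Pi\ket\psi\le\bra\psi A\ket\psi/\eta$. If $Q_s\ket\psi=\ket\psi$ for some $s$, then $\bra\psi\Pi\ket\psi\ge1-\eta$.
\end{lemma}

\begin{proof}
The first claim follows from $\eta\Pi\le A$. For the second, put $\ket\varphi=(I-\Pi)\ket\psi$ and $q=\langle\varphi|\varphi\rangle=\langle\psi|\varphi\rangle$. Since $A\ge Q_s\ge\ket\psi\bra\psi$, we have $\eta q\ge\bra\varphi A\ket\varphi\ge q^2$. Hence $q\le\eta$.
\end{proof}

\begin{lemma}\label{lem:leaf}
Suppose that every leaf $\tau$ of every deterministic decision tree of depth at most $k$ satisfies $\Pr_{\mathcal D_1}[\tau]\ge(1-\delta)\Pr_{\mathcal D_2}[\tau]$. Then every classical classifier with $k$ reads has accuracy at most $(1+\delta)/2$.
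\end{lemma}

\begin{proof}
The two distributions on the leaves of such a tree have total variation distance at most $\delta$. A randomized classifier is a mixture of such trees.
\end{proof}

Our address states will be tensor powers of states of the form
\begin{equation*}
|\mathcal U|^{-1/2}\sum_{u\in\mathcal U}\ket u\ket{i_1(u)}\cdots\ket{i_L(u)}.
\end{equation*}
After the uploads, a unitary that does not depend on $\bx$ erases the addresses and leaves
\begin{equation}\label{eq:product}
|\mathcal U|^{-1/2}\sum_{u\in\mathcal U}x_{i_1(u)}\cdots x_{i_L(u)}\ket u .
\end{equation}
Thus $r$ copies of this state form a parallel encoding with $rL$ uploads.

\section{Proof of Theorem~\ref{thm:max}}\label{app:max}

\subsection{The task}

Fix $a=\lceil4/\epsilon\rceil$, and let $m$ be a sufficiently large integer. Put $d=m^a$ and $n=d^m$. Choose a prime $p\in[n^3,2n^3]$, and put $\omega=e^{2\pi\mathrm i/p}$ and $B=n^3p$.

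Let $\mathcal P$ be the set of primes up to $dm^3$. Put $L=|\mathcal P|$ and $M=\prod_{\ell\in\mathcal P}\ell$. Since $p>dm^3$, the number $M$ is invertible modulo $p$. Chebyshev's estimate gives $\ln M=\Omega(dm^3)$, while $\ln p=O(am\ln m)$. For large $m$ we therefore have
\begin{equation}\label{eq:M}
M\ge n^2B\,p^{dm+1}.
\end{equation}

Let $\mathcal V$ be the $n$-dimensional space of homogeneous polynomials of degree $n-1$ in $v=(v_1,v_2)$ over $\F_p$. The group $\mathrm{GL}_2(\F_p)$ acts on it by $P\mapsto P\circ g$. Write $j\in\{0,\dots,n-1\}$ in base $d$ as $j=\sum_{i=1}^mj_id^{i-1}$. For $c\in\Z^n$, define
\begin{equation*}
P_c(v)=\sum_jc_jv_1^jv_2^{n-1-j}\in\mathcal V,\qquad
F_c(y)=y_0\sum_jc_j\,y_1^{j_1}\cdots y_m^{j_m}\in\Z[y_0,\dots,y_m].
\end{equation*}
For $\ell\in\mathcal P$ and $y\in\Z_\ell^{m+1}$, let $s_\ell(c,y)\in\{0,\dots,\ell-1\}$ be the residue of $(M/\ell)^{-1}F_c(y)$ modulo $\ell$.

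A pair $(c^0,c^1)\in\Z^n\times\Z^n$ determines the feature vector
\begin{equation}\label{eq:features}
x_{b,\ell,y}=\omega^{\ell^{-1}s_\ell(c^b,y)},\qquad b\in\{0,1\},\quad\ell\in\mathcal P,\quad y\in\Z_\ell^{m+1},
\end{equation}
where $\ell^{-1}$ is the inverse modulo $p$. The number of features is $N=2\sum_{\ell\in\mathcal P}\ell^{m+1}$. Since $\mathcal P$ contains a prime larger than $d$,
\begin{equation}\label{eq:N}
n\le N\le2(m^{a+3})^{m+2}=n^{1+3/a+o(1)}.
\end{equation}
In particular, $p\le2N^3$ and $m\le\log_2N$.

Let $\mu$ be the distribution on $\Z^n$ with $\mu(c)\propto e^{-\|c\|_1/B}$. For $g\in\mathrm{GL}_2(\F_p)$, put
\begin{equation*}
R_g=P_{c^1}-P_{c^0}\circ g\in\mathcal V .
\end{equation*}
In class $2$, the pair $(c^0,c^1)$ is drawn from $\mu\times\mu$. In class $1$, we draw $g$ uniformly and then draw the pair from $\mu\times\mu$ conditioned on $R_g=0$.

Translation by $u\in\Z^n$ changes $\mu$ pointwise by a factor of at most $e^{\|u\|_1/B}$. Any two residue classes modulo $p$ differ by a translation with $\|u\|_1\le np$. Hence
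\begin{equation}\label{eq:flat}
e^{-1/n}p^{-n}\le\Pr_{c\sim\mu}[P_c=P]\le e^{1/n}p^{-n}\qquad\text{for every }P\in\mathcal V .
\end{equation}
By conditioning on $c^0$, the same bounds hold for $\Pr_{\mu\times\mu}[R_g=0]$.

We record two consequences. First, in class $1$ the marginal distribution of each $c^b$ is at most $e^{2/n}\mu$. So in both classes, with probability $1-O(ne^{-n})$,
\begin{equation}\label{eq:small}
\|c^0\|_\infty\le nB\quad\text{and}\quad\|c^1\|_\infty\le nB .
\end{equation}
Second, in class $2$ the probability that $R_g=0$ for some $g$ is $O(p^{4-n})$.

\subsection{The quantum classifier}

For $v\in\F_p^2$ with $v_2\ne0$, let $z=v_1/v_2$. Define
\begin{equation*}
y(v)=\big(v_2^{n-1},\,z,\,z^d,\dots,z^{d^{m-1}}\big),
\end{equation*}
where each entry is represented by an integer in $\{0,\dots,p-1\}$. Then $F_c(y(v))\equiv P_c(v)\pmod p$. For $v_2=0$, put $y(v)=0$.

We use Eq.~\eqref{eq:product} with $u=(b,v)\in\{0,1\}\times\F_p^2$ and with the $L$ addresses $(b,\ell,y(v)\bmod\ell)$, $\ell\in\mathcal P$.

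Assume Eq.~\eqref{eq:small}, and let $v_2\ne0$. By Eq.~\eqref{eq:M}, $|F_{c^b}(y(v))|\le M$. The Chinese remainder theorem gives an integer $\kappa$ such that
\begin{equation*}
\sum_{\ell\in\mathcal P}s_\ell\big(c^b,y(v)\big)\frac M\ell=F_{c^b}(y(v))+\kappa M .
\end{equation*}
The left side lies in $[0,LM)$, so $|\kappa|\le L$. Multiplying by $\beta=M^{-1}\bmod p$, we obtain
\begin{equation*}
\prod_{\ell\in\mathcal P}x_{b,\ell,y(v)}=\omega^{\beta P_{c^b}(v)}\,\omega^{\kappa},\qquad|\omega^\kappa-1|\le\frac{2\pi L}{p}.
\end{equation*}
The vectors with $v_2=0$ form a fraction $1/p$ of $\F_p^2$. Therefore the state in Eq.~\eqref{eq:product} is within Euclidean distance $2\pi L/p+2/\sqrt p$ of
\begin{equation*}
\ket\chi=\frac1{\sqrt{2p^2}}\sum_{b,v}\omega^{\beta P_{c^b}(v)}\ket{b,v}.
\end{equation*}
We take $r=\lceil21\ln p\rceil$ copies. Their joint state is within distance $o(1)$ of $\ket\chi^{\otimes r}$.

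Let $\Pi_g$ project onto the span of the vectors $\ket{1,v}+\ket{0,gv}$, $v\in\F_p^2$. Then
\begin{equation*}
\bra\chi\Pi_g\ket\chi=\frac12+\frac12\operatorname{Re}\,\E_v\,\omega^{\beta R_g(v)} .
\end{equation*}
This equals $1$ if $R_g=0$. If $R_g\ne0$, the Schwartz--Zippel lemma gives $\Pr_v[R_g(v)=0]\le n/p$. The standard bound on Gauss sums~\cite{ln} states that
\begin{equation*}
\Big|\sum_{\lambda\in\F_p^*}\omega^{w\lambda^{n-1}}\Big|\le(n-1)\sqrt p\qquad\text{for every }w\in\F_p^* .
\end{equation*}
Replace $v$ by $\lambda v$ for a uniform $\lambda\in\F_p^*$, and use $R_g(\lambda v)=\lambda^{n-1}R_g(v)$. This gives $|\E_v\,\omega^{\beta R_g(v)}|\le n/p+2n/\sqrt p\le1/2$. Hence $\bra\chi\Pi_g\ket\chi\le3/4$ whenever $R_g\ne0$.

Apply Lemma~\ref{lem:or} with $A=\sum_g\Pi_g^{\otimes r}$ and $\eta=1/p$. In class $1$, the state $\ket\chi^{\otimes r}$ is accepted with probability at least $1-1/p$. In class $2$, all $R_g$ are nonzero with probability $1-o(1)$, and in that case it is accepted with probability at most $p\cdot p^4(3/4)^r\le1/p$.

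The number of uploads is $rL\le rm^{a+3}=(\log N)^{O(1/\epsilon)}$, and the number of qubits is $O(rL\log N)$. This proves part (i).

\subsection{The classical lower bound}

The next lemma uses the classical Wronskian argument for osculating flags~\cite{eh}, which also underlies explicit subspace designs~\cite{gk}.

\begin{lemma}\label{lem:transverse}
Let $Z_0,Z_1\subseteq\mathcal V$ be subspaces with $\dim Z_0+\dim Z_1\ge n$. For a uniform $g\in\mathrm{GL}_2(\F_p)$,
\begin{equation*}
\Pr[\,Z_0\circ g+Z_1\ne\mathcal V\,]\le2n^2/p .
\end{equation*}
\end{lemma}

\begin{proof}
By passing to subspaces, we may assume that the dimensions $n_0,n_1$ have sum $n$. The claim is trivial if one of them is zero. Identify $\mathcal V$ with the polynomials of degree less than $n$ in $z=v_1/v_2$. We first find one good $g$.

Choose a monic basis of $Z_0$ with distinct degrees $e_1<\dots<e_{n_0}<p$. The leading coefficient of its Wronskian is $\prod_{i<j}(e_j-e_i)$, which is nonzero in $\F_p$. The Wronskian has degree at most $n^2<p$, so it is nonzero at some point of $\F_p$. Translate this point to $z=0$. The translated space maps bijectively onto its coefficients of order less than $n_0$, so it has a basis
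\begin{equation}\label{eq:basis0}
z^i+\sum_{j\ge n_0}C_{ij}z^j,\qquad0\le i<n_0 .
\end{equation}
Do the same for $Z_1$, and then exchange $v_1$ and $v_2$, which sends $z^i$ to $z^{n-1-i}$. The resulting space has a basis
\begin{equation}\label{eq:basis1}
z^j+\sum_{i<n_0}C'_{ji}z^i,\qquad n_0\le j<n .
\end{equation}

Substitute $\lambda z$ for $z$ in Eq.~\eqref{eq:basis0}, and divide the $i$-th vector by $\lambda^i$. This replaces $C_{ij}$ by $\lambda^{j-i}C_{ij}$. The determinant of these vectors together with those in Eq.~\eqref{eq:basis1} is a polynomial in $\lambda$ of degree at most $n^2$. It equals $1$ at $\lambda=0$, so it is nonzero at some $\lambda\in\F_p^*$. All substitutions used belong to $\mathrm{GL}_2(\F_p)$. Hence $Z_0\circ g_0+Z_1=\mathcal V$ for some $g_0$.

Now fix bases of $Z_0$ and $Z_1$, compose the first with $g$, and take the determinant of all $n$ vectors. This is a polynomial of degree at most $n^2$ in the entries of $g$, and it is nonzero at $g_0$. By the Schwartz--Zippel lemma, it vanishes on at most a fraction $n^2/p$ of all matrices. At least half of all matrices are invertible, which proves the claim.
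\end{proof}

Let $k\le N^{1-\epsilon}$. By Eq.~\eqref{eq:N}, $k\le n^{1-\epsilon/4+o(1)}$, so $(dm^3)^k\le2^{n/2}$ for large $m$. Fix a leaf $\tau$ of a deterministic tree of depth at most $k$. For $b\in\{0,1\}$, define
\begin{equation*}
\Lambda_b=\{u\in\Z^n:\ F_u(y)\equiv0\ (\mathrm{mod}\ \ell)\ \text{for every feature }(b,\ell,y)\text{ read on the path to }\tau\}.
\end{equation*}
This is a subgroup of index at most $(dm^3)^k\le2^{n/2}$. By Eq.~\eqref{eq:features}, the set of pairs $(c^0,c^1)$ that reach $\tau$ is invariant under translation by $\Lambda_0\times\Lambda_1$.

We find short vectors in $\Lambda_b$ by the pigeonhole argument of Siegel's lemma. Let $E$ be the set of coordinates that are not the last nonzero coordinate of any vector in $\Lambda_b\cap\{0,\pm1\}^n$. Two distinct $0/1$ vectors supported on $E$ cannot differ by an element of $\Lambda_b$. Thus $2^{|E|}\le2^{n/2}$.

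Consequently, $\Lambda_b\cap\{0,\pm1\}^n$ contains at least $n/2$ vectors whose last nonzero coordinates are in distinct positions. They are linearly independent modulo $p$, so the corresponding polynomials span a subspace $Z_b\subseteq\mathcal V$ of dimension at least $n/2$. Every element of $Z_b$ equals $P_u$ for some $u\in\Lambda_b$ with $\|u\|_1\le n^2p$. The spaces $Z_0$ and $Z_1$ depend only on $\tau$.

Suppose that $Z_0\circ g+Z_1=\mathcal V$. Then, for each $R\in\mathcal V$, some translation in $\Lambda_0\times\Lambda_1$ of $\ell_1$ norm at most $2n^2p$ maps the event $\{\tau,\ R_g=R\}$ injectively into the event $\{\tau,\ R_g=0\}$. It changes $\mu\times\mu$ by a factor of at most $e^{2n^2p/B}=e^{2/n}$. Averaging over $R$ gives
\begin{equation*}
\Pr_{\mu\times\mu}[\tau,\ R_g=0]\ge e^{-2/n}p^{-n}\Pr_{\mu\times\mu}[\tau].
\end{equation*}
Divide by $\Pr_{\mu\times\mu}[R_g=0]\le e^{1/n}p^{-n}$, and average over $g$ using Lemma~\ref{lem:transverse}. We obtain
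\begin{equation*}
\Pr_{\mathcal D_1}[\tau]\ge\Big(1-\frac{2n^2}p\Big)e^{-3/n}\Pr_{\mathcal D_2}[\tau]\ge\Big(1-\frac5n\Big)\Pr_{\mathcal D_2}[\tau].
\end{equation*}
Lemma~\ref{lem:leaf} now proves part (ii). \qed

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}

\subsection{The task}

Let $p$ be a large prime, and put $\gamma=10^{-3}$ and $J=\lceil p^\gamma\rceil$. Let $\Gamma$ be the incidence graph of the projective plane over $\F_p$. Its vertices are the points and the lines. It is $(p+1)$-regular, it has $(p^2+p+1)(p+1)\ge p^3$ edges, and any two vertices have at most one common neighbor.

A \emph{wedge} is an ordered pair of distinct edges that share a vertex, called its center. The group $\mathrm{GL}_3(\F_p)$ acts on $\Gamma$. It is transitive on the edges, on the wedges centered at points, and on the wedges centered at lines. Each of the last two sets has at least $p^4$ elements.

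A \emph{seed} is a triple $s=(G_0,G_1,G_2)$ of $3\times3$ matrices over $\F_p$ such that
\begin{equation*}
g_a=G_0+aG_1+a^2G_2
\end{equation*}
is invertible for all $a=1,\dots,J$. There are at most $p^{27}$ seeds. For a uniform triple of matrices, any three of the $g_a$ are independent and uniform, and the triple is a seed with probability at least $1-2J/p\ge1/2$. So for a uniform seed, an event involving at most three of the $g_a$ is at most twice as likely as for independent uniform elements of $\mathrm{GL}_3(\F_p)$.

The features are signs $x_{a,e}$, where $1\le a\le J$ and $e$ is an edge of $\Gamma$. Thus $N=(1+o(1))p^{3+\gamma}$. In class $2$ they are independent and uniform. In class $1$ we draw a uniform seed, a sign $z(e)$ for every edge, and a sign $\theta_a(v)$ for every $a$ and every vertex $v$, all independently and uniformly. We then set
\begin{equation}\label{eq:gauge}
x_{a,e}=z(g_ae)\,\theta_a(v)\,\theta_a(v')\qquad\text{for }e=\{v,v'\}.
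\end{equation}

\subsection{The quantum classifier}

Let $\Omega$ be the set of ordered triples of non-collinear points. A triple $u$ and its three connecting lines form a hexagon in $\Gamma$. Let $w_a(u)$ be the product of $x_{a,e}$ over the six edges of this hexagon. By Eq.~\eqref{eq:product}, six uploads prepare
\begin{equation*}
\ket\chi=\frac1{\sqrt{J|\Omega|}}\sum_{a=1}^J\sum_{u\in\Omega}w_a(u)\ket{a,u}.
\end{equation*}
For a seed $s$, let $\Pi_s$ project onto the span of the orthonormal vectors $J^{-1/2}\sum_a\ket{a,g_a^{-1}u}$, $u\in\Omega$.

In class $1$, the signs $\theta_a$ cancel around each hexagon. Hence $w_a(g_a^{-1}u)$ does not depend on $a$, and $\Pi_s\ket\chi=\ket\chi$ for the true seed.

In class $2$, for fixed $s$ and $u$, the $J$ signs $w_a(g_a^{-1}u)$ are independent and uniform. Jensen's inequality and the moment bound for sums of random signs give
\begin{equation*}
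\E_{\bx}\,\bra\chi\Pi_s\ket\chi^{r}
=\E_{\bx}\Big[\E_u\Big(\frac1J\sum_aw_a(g_a^{-1}u)\Big)^2\Big]^r
\le\frac{(2r-1)!!}{J^r}.
\end{equation*}
Take $r=30000$, so that $J^r\ge p^{30}$. Apply Lemma~\ref{lem:or} to $\ket\chi^{\otimes r}$, with $A=\sum_s\Pi_s^{\otimes r}$ and $\eta=1/p$. Class $1$ is accepted with probability at least $1-1/p$. Class $2$ is accepted with probability $O(p\cdot p^{27}\cdot p^{-30})$. The encoding uses $6r=180000$ uploads and $O(\log N)$ qubits, which proves part (i).

\subsection{The classical lower bound}

We use the following theorem of Stevens and de Zeeuw~\cite{sdz}. If $m^{7/8}<n<m^{8/7}$ and $m^{-2}n^{13}$ is at most a sufficiently small constant times $p^{15}$, then $m$ points and $n$ lines in $\F_p^2$ have $O((mn)^{11/15})$ incidences.

It implies that $m$ points and $n$ lines of the projective plane with $mn\le p^{2.4}$ have
\begin{equation}\label{eq:incidence}
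O\big((mn)^{11/15}+m+n\big)
\end{equation}
incidences. To see this, cover the points by three affine charts and treat each chart separately. In the range $m^{7/8}<n<m^{8/7}$, we have $m^{-2}n^{13}<(mn)^6=o(p^{15})$, so the theorem applies. If $n\ge m^{8/7}$, the Cauchy--Schwarz bound $m\sqrt n+n$ suffices, because $m\sqrt n\le(mn)^{11/15}$. The case $m\ge n^{8/7}$ is symmetric.

\begin{lemma}\label{lem:forest}
Let $W$ be any set of at most $k=p^{3/2+\gamma}$ edges of $\Gamma$. With probability $1-O(p^{-\gamma})$ over the seed, none of the edge sets
\begin{equation*}
g_aW\cap\bigcup_{b\ne a}g_bW,\qquad a=1,\dots,J,
\end{equation*}
contains a cycle. The implied constant is absolute.
\end{lemma}

\begin{proof}
Let $\deg v$ be the degree of $v$ in $W$, so that $\sum_v\deg v\le2k$. Call an edge $\{v,v'\}\in W$ \emph{rich} if $\deg v\,\deg v'\ge p^{1-29\gamma}$. Call a vertex \emph{light} if its degree is less than $p^{6\gamma}$, and \emph{heavy} if its degree is at least $p^{1-35\gamma}$. Let $W^*\subseteq W$ consist of two kinds of edges:
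\begin{enumerate}
\item[(a)] rich edges with no light endpoint;
\item[(b)] edges on a path of length two in $W$ whose two ends are heavy.
\end{enumerate}

We first show that $|W^*|=O(p^{3/2-4\gamma})$. Sort the edges of kind (a) into $O(\log^2p)$ classes, according to the dyadic ranges of the degrees of their two endpoints. The numbers $m$ of points and $n$ of lines in one class satisfy
\begin{equation*}
m,n\le2kp^{-6\gamma},\qquad mn\le4k^2p^{-1+29\gamma}=4p^{2+31\gamma}.
\end{equation*}
Since $\frac{11}{15}(2+31\gamma)<\frac32-5\gamma$, Eq.~\eqref{eq:incidence} bounds each class by $O(p^{3/2-5\gamma})$. For kind (b), there are at most $2p^{1/2+36\gamma}$ heavy vertices, and two of them have at most one common neighbor. This gives $O(p^{1+72\gamma})$ edges, and the bound on $|W^*|$ follows.

Next we exclude three events. In each of them the indices $a,b,b'$ are distinct, and we use transitivity and a union bound.

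\emph{Event 1: some wedge of $g_aW$ has one edge in $g_bW$ and the other in $g_{b'}W$.} The set $W$ has $O(kp)$ wedges, so the probability is
\begin{equation*}
O\big(J^3\cdot kp\cdot(k/p^3)^2\big)=O(p^{6\gamma-1/2}).
\end{equation*}

\emph{Event 2: the image under $g_a$ of a wedge of $W$ with center $v$ equals the image under $g_b$ of a wedge of $W$ with center $v'$, where $\deg v\,\deg v'\le p^{1-5\gamma}$.} Summing over such pairs $v,v'$, the probability is
\begin{equation*}
O\Big(J^2p^{-4}\sum(\deg v)^2(\deg v')^2\Big)=O\big(J^2p^{-4}\cdot p^{1-5\gamma}k^2\big)=O(p^{-\gamma}).
\end{equation*}

\emph{Event 3: $g_aW^*$ intersects $g_bW$.} The probability is $O(J^2|W^*|k/p^3)=O(p^{-\gamma})$.

Suppose that none of these events occurs, and that $g_aW\cap\bigcup_{b\ne a}g_bW$ contains a cycle $v_1,\dots,v_q$. Then $q\ge6$. For each edge of the cycle, choose an index $b\ne a$ such that the edge lies in $g_bW$. Since Event 1 fails, adjacent edges receive the same index. Thus the whole cycle lies in $g_aW\cap g_bW$ for a single $b$.

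Put $d_i=\deg(g_a^{-1}v_i)$ and $d_i'=\deg(g_b^{-1}v_i)$. Since Event 2 fails, $d_id_i'>p^{1-5\gamma}$ for all $i$. Exchanging $a$ and $b$ if necessary, we may assume that $\prod_id_i\ge\prod_id_i'$. With cyclic indices, this gives
\begin{equation*}
\prod_{i=1}^q(d_id_{i+1})=\prod_{i=1}^qd_i^2\ge p^{(1-5\gamma)q}.
\end{equation*}
So some three consecutive factors $d_id_{i+1}$ have a product of at least $p^{3-15\gamma}$.

Pull the cycle back to $W$ by $g_a^{-1}$. Since Event 3 fails, none of its edges lies in $W^*$. Each of them is therefore either not rich or has a light endpoint. In both cases $d_id_{i+1}\le p^{6\gamma}(p+1)\le p^{1+7\gamma}$. It follows that each of the three consecutive factors is at least $p^{1-29\gamma}$, so the three corresponding edges are rich.

Each of these three edges then has one light endpoint, and its other endpoint must be heavy. No vertex is both light and heavy, so the two types alternate along the path. The path thus contains two heavy vertices at distance two, which gives an edge of kind (b) on the cycle. This is a contradiction.
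\end{proof}

Fix a leaf $\tau$ of a deterministic tree of depth at most $p^{3/2+\gamma}$. Let $W_a$ be the set of edges $e$ for which $x_{a,e}$ is read on the path to $\tau$, and put $W=\bigcup_aW_a$. Fix a seed for which the conclusion of Lemma~\ref{lem:forest} holds for $W$. We claim that, in class $1$ with this seed, the features $x_{a,e}$ with $e\in W_a$ are independent and uniform.

It suffices to show that
\begin{equation*}
\E\prod_a\prod_{e\in C_a}x_{a,e}=0
\end{equation*}
whenever the sets $C_a\subseteq W_a$ are not all empty. By Eq.~\eqref{eq:gauge}, the average over the $\theta_a$ vanishes unless all degrees in every $C_a$ are even. The average over $z$ vanishes unless every edge of $\Gamma$ belongs to an even number of the sets $g_aC_a$. If both conditions held, a nonempty $C_a$ would contain a cycle, and $g_aC_a$ would lie in $g_aW\cap\bigcup_{b\ne a}g_bW$. The choice of the seed excludes this, and the claim follows.

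For every such seed, $\tau$ has the same probability in the two classes. Hence
\begin{equation*}
\Pr_{\mathcal D_1}[\tau]\ge\big(1-O(p^{-\gamma})\big)\Pr_{\mathcal D_2}[\tau].
\end{equation*}
Since $(3+\gamma)(\frac12+10^{-4})<\frac32+\gamma$, we have $N^{1/2+10^{-4}}\le p^{3/2+\gamma}$ for large $p$. Lemma~\ref{lem:leaf} proves part (ii). \qed

\section{Proofs for amplitude encoding}\label{app:amp}

\begin{proof}[Proof of Proposition~\ref{pro:amp}]
Write $\phi=\ket{\phi(\bx)}$. For a uniform index $i$, one read gives the vector $v=\sqrt N\,x_i\ket i$. The error $w=v-\phi$ is always orthogonal to $\phi$, and it satisfies
\begin{equation*}
\E\,w=0,\qquad\E\,ww^\dagger=I-\phi\phi^\dagger .
\end{equation*}
Take $k$ independent such vectors $v_1,\dots,v_k$. Let $\Psi$ be the average of $v_{j(1)}\otimes\cdots\otimes v_{j(t)}$ over all injections $j:\{1,\dots,t\}\to\{1,\dots,k\}$. Then $\E\,\Psi=\phi^{\otimes t}$.

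Let $\mathcal S_a$ be the symmetric subspace of $(\phi^\perp)^{\otimes a}$. For $u\in\mathcal S_a$, place $u$ in $a$ of the $t$ registers and $\phi$ in the others, sum over the $\binom ta$ placements, and divide by $\binom ta^{1/2}$. Different placements are orthogonal, so this defines an isometry $V_a$. The projectors $P_a=V_aV_a^\dagger$ are mutually orthogonal, and $P_a$ has rank at most $N^a$.

For $S\subseteq\{1,\dots,k\}$, let $w_S$ be the projection of $\bigotimes_{j\in S}w_j$ onto $\mathcal S_{|S|}$. Substituting $v_j=\phi+w_j$ gives
\begin{equation*}
\Psi=\sum_{a=0}^t\binom ta^{1/2}\binom ka^{-1}\sum_{|S|=a}V_aw_S .
\end{equation*}
By independence, $\E\,w_Sw_{S'}^\dagger=0$ for $S\ne S'$, and $\E\,w_Sw_S^\dagger$ is the identity on $\mathcal S_{|S|}$. Therefore
\begin{equation*}
\E\,\Psi\Psi^\dagger=P_0+\Sigma,\qquad\Sigma=\sum_{a=1}^t\binom ta\binom ka^{-1}P_a .
\end{equation*}
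Since $\binom ta/\binom ka\le(t/k)^a$ and $t^2N/k^2\le1/4$, we have
\begin{equation*}
\|\Sigma\|_\infty\le\frac tk,\qquad\Tr\Sigma^2\le\sum_{a\ge1}\Big(\frac{t^2N}{k^2}\Big)^a\le\frac{2t^2N}{k^2}.
\end{equation*}

Let $\Psi'$ be an independent copy of $\Psi$, and let $h=\Tr[HP_0]$ be the quantity to be estimated. Then $\E\langle\Psi',H\Psi\rangle=h$, and
\begin{equation*}
\E|\langle\Psi',H\Psi\rangle|^2=\Tr\big[H(P_0+\Sigma)H(P_0+\Sigma)\big]\le h^2+2\|\Sigma\|_\infty+\Tr\Sigma^2 .
\end{equation*}
Thus $\hat h=\operatorname{Re}\langle\Psi',H\Psi\rangle$ is unbiased and has variance at most $\sigma^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
Write $T=T(\bar\rho_1,\bar\rho_2)$ for $t$ copies of amplitude encoding. Choose $H$ with $\|H\|_\infty\le1$ and $\Tr[H(\bar\rho_1-\bar\rho_2)]=2T$. Apply Proposition~\ref{pro:amp} with $k=\lfloor N^{1-\epsilon}/2\rfloor$ on the first task, and with $k=\lfloor N^{1/2+c}/2\rfloor$ on the second. In both cases $\sigma=o(1)$.

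Clip $\hat h$ to $[-1,1]$, which does not increase its error, and predict class $1$ with probability $(1+\hat h)/2$. This classical classifier makes $2k$ reads and has accuracy at least $\frac12+\frac12(T-\sigma)$. Part (ii) of the corresponding theorem gives $T=o(1)$.

By convexity, $\ln(1+e^{-s})\ge\ln2-s/2$ for all real $s$. Hence
\begin{equation*}
\mathcal L\ge\ln2-\frac14\Tr\big[U^\dagger(H_1-H_2)U(\bar\rho_1-\bar\rho_2)\big]\ge\ln2-T .
\end{equation*}

For the parallel encodings, the projector $\Pi$ satisfies $\Tr[\Pi\bar\rho_1]=1-o(1)$ and $\Tr[\Pi\bar\rho_2]=o(1)$. Their trace distance is therefore $1-o(1)$. With the observables $\pm(2\Pi-I)$, the output for the correct class tends to $1$ in probability and the other output tends to $-1$. The loss of a sample is a bounded continuous function of the outputs, so $\mathcal L\to\ln(1+e^{-2})$.
\end{proof}

\end{document}
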